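\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{prob}{Problem}
\newtheorem*{condC}{Condition C}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Tab}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\trace}{trace}

\title{Optimal Decentralized State Feedback over Lossy Networks:\\ A Graph Condition for Bounded Controller Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

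\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon decentralized linear quadratic state feedback on a directed network with delays, in which some links are reliable and others drop packets. Disturbances and drops are independent across time and nodes, packets may carry all that the sender knows, and the plant is coupled only along reliable paths of delay at most one. There is no separate acknowledgment channel. We give a graph condition that is necessary and sufficient for the order of the optimal controller to be bounded independently of the horizon, for all plants and drop probabilities. When it holds, the controller is given by explicit Riccati recursions, whose size can be exponential in that of the network. When it fails, the order can grow linearly with the horizon. The condition holds on every directed graph with bounded random delays. Without lossy links, the solution reduces to that of Lamperski and Lessard.
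\end{abstract}

\section{Introduction}\label{sec:intro}

Decentralized linear quadratic problems seldom have explicit solutions. For Gaussian noise, partial nestedness makes the optimal policy linear~\cite{hochu}, but a linear function of the whole history need not have a realization of bounded order. Two lines of work on such realizations lead to this paper.

\paragraph{Fixed networks:}
State feedback was solved under sparsity constraints in~\cite{shah,swigart} and under delay constraints in~\cite{ld}. Lamperski and Lessard~\cite{ll} solved the combined problem on an arbitrary directed graph. They sort the disturbances by the set of nodes that know them and attach a Riccati recursion to each set. Later work treats output feedback on particular graphs~\cite{lessardlall,nayyarlessard} and non-Gaussian noise on a star~\cite{afshari}. In all of these problems, every message arrives at a time known in advance.

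\paragraph{Random links:}
Matni, Lamperski and Doyle~\cite{mld}, following~\cite{md}, solve a two-player problem with bounded random delays. They assume an acknowledgment mechanism that reveals the current delays to both players. They leave three extensions for future work: more players, graphs that are not strongly connected, and delays that are not globally known. Asghari, Ouyang and Nayyar~\cite{aon,oan} solve a star network with lossy uplinks, in which the hub reports every reception to all nodes at once. In both models the state of the links is common knowledge.

\medskip
This paper extends the main theorem of~\cite{ll} to networks with both reliable and lossy links. A drop is observed only by the intended receiver, and news of it travels through the same network as everything else. We work over a finite horizon, with drops that are independent across time and receivers. The plant must satisfy the structural assumption of~\cite{ll} with respect to the reliable links. The answer turns on the following condition.
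\begin{quote}
Every node that reaches the sender of a lossy link through reliable links, including the sender itself, is joined to the receiver of that link by a reliable directed path, in one direction or the other.
\end{quote}
Under this condition, Theorem~\ref{thm:main} gives a state-space controller that is optimal among all measurable policies, for any independent zero-mean disturbances of finite variance. Its order is bounded independently of the horizon, though it may be exponential in the size of the network. On every network that violates the condition, Theorem~\ref{thm:converse} gives a plant whose optimal controller has order linear in the horizon, for almost all drop probabilities. Bounded random delays always satisfy the condition. Hence the three extensions proposed in~\cite{mld} are obtained together, for finite horizons and independent delays.

\begin{exmp}\label{ex:two}
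Node 1 sends to node 2 over a delay-free link that fails independently at each time with probability $q\in(0,1)$. Fig.~\ref{fig:ex} shows three versions of the network. The first two satisfy the condition and the third does not.
\end{exmp}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,>=latex]
\foreach \k/\x in {a/0,b/4.5,c/9}{
 \node[circle,draw] (\k1) at (\x,0) {$1$};
 \node[circle,draw] (\k2) at (\x+2,0) {$2$};
 \draw[->,dashed] (\k1) to[bend left] node[above]{\small$0$} (\k2);
 \node at (\x-0.9,0) {(\k)};}
\draw[->] (a1) to[bend right] node[below]{\small$1$} (a2);
\draw[->] (b2) to[bend left] node[below]{\small$1$} (b1);
\end{tikzpicture}
\caption{The networks of Example~\ref{ex:two}. Dashed links are lossy, and the numbers on the links are delays.\label{fig:ex}}
\end{figure}

Several of our tools are borrowed. The passage from states to disturbances is that of~\cite{hochu}, and the plan of one Riccati recursion per orthogonal component is that of~\cite{ld,ll}. A node's knowledge is described by its causal past~\cite{lamport}. Our components are a variant of the Hoeffding decomposition~\cite{hoeffding}, obtained by M\"obius inversion, which was used for control over posets in~\cite{shahmobius}. Tabulating decisions over recent private data resembles the prescriptions of the common information approach~\cite{nmt}. The new step is a staggered cut through space and time, behind which the relevant conditional expectations commute even though the information pattern is random.

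Section~\ref{sec:ex} solves the example. Sections~\ref{sec:prob} and~\ref{sec:main} contain the general problem and the results, which are compared with earlier work in Section~\ref{sec:special}. Section~\ref{sec:limits} lists limitations, and Section~\ref{sec:proofs} gives the proofs.

\section{Solution to Example~\ref{ex:two}}\label{sec:ex}

Let node 1 observe the random walk $x^1_t=w^1_0+\dots+w^1_t$, and let the stage cost be
\[
(u^1_t+u^2_t-x^1_t)^2+(u^1_t)^2+(u^2_t)^2 .
\]
Each disturbance can be treated separately. If node 1 gives a disturbance the weight $\alpha$, then node 2 should give it the weight $(1-\alpha)/2$ once it has received it. Suppose that, given what node 1 knows, the disturbance is missing at node 2 with probability $\pi$. The cost per unit variance is then $\alpha^2+\tfrac12(1+\pi)(1-\alpha)^2$, which is least at
\[
\alpha=g(\pi):=\frac{1+\pi}{3+\pi}.
\]
Let $\hat x_t$ be the last value of $x^1$ delivered before time $t$, or zero if there is none. With $x^1_{-1}=0$, the three networks give
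\begin{align*}
\text{(a)}\quad u^1_t&=\tfrac13x^1_{t-1}+g(q)\,w^1_t,\\
\text{(b)}\quad u^1_t&=\tfrac13\hat x_t+g(q)\,(x^1_t-\hat x_t),\\
\text{(c)}\quad u^1_t&=\textstyle\sum_{\tau=0}^t g(q^{t-\tau+1})\,w^1_\tau .
\end{align*}
In (a) and (b), the disturbances fall into two groups and only the group sums matter. In (c), each age has its own weight. These weights form a Hankel matrix of unbounded rank, as shown in Section~\ref{sec:pfconverse}.

The example is easy because node 2 knows all that node 1 knows about the link. In a larger network, a node must estimate what others have received, what they believe about its own receptions, and so on. Such hierarchies are familiar from distributed computing~\cite{halpern}. We will handle the recent past by enumeration, and show that the remote past acts through a bounded number of sums.

\section{Problem statement: the general case}\label{sec:prob}

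A \emph{network} has nodes $\V=\{1,\dots,n\}$ and finitely many directed links. A link $e\colon a\to b$ has an integer delay $\delta_e\ge0$ and is either \emph{reliable} or \emph{lossy}. The number of lossy links is $\ell$. Parallel links and cycles are allowed. Let $D^{ij}$ be the least total delay of a path of reliable links from $j$ to $i$, with $D^{ii}=0$ and $D^{ij}=\infty$ if there is no such path. Write $j\preceq i$ if $D^{ij}<\infty$. This relation is reflexive and transitive.

A \emph{point} is a pair $p=(i,t)\in\V\times\mathbb Z$. Its \emph{outcome} $\theta_p=\theta^i_t$ is the set of lossy links into $i$ that deliver at time $t$, with $\theta^i_t=\emptyset$ for $t<0$. We write $\theta_t=(\theta^i_t)_{i\in\V}$ and $\theta_{\sigma:t}=(\theta_\sigma,\dots,\theta_t)$. The \emph{parents} of $(b,t)$ are $(b,t-1)$ and the points $(a,t-\delta_e)$ for which $e\colon a\to b$ is reliable or belongs to $\theta^b_t$. The \emph{cone} $C(Z)$ of a set of points $Z$ is the smallest set that contains $Z$ and is closed under taking parents. The cone of a single point is written $C(i,t)$. It is the random set of points from which node $i$ has heard by time $t$.

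\begin{prob}\label{prob:main}
The state $x_t\in\mathbb R^N$, the input $u_t$ and the disturbance $w_t$ are partitioned among the nodes, and
\begin{equation}\label{eq:plant}
x_0=w_0,\qquad x_{t+1}=A_tx_t+B_tu_t+w_{t+1},\qquad A^{ij}_t=0,\ B^{ij}_t=0\ \text{ if } D^{ij}>1 .
\end{equation}
The variables $w^i_t$ and $\theta^i_t$, for $i\in\V$ and $0\le t\le T$, are mutually independent. Each $w^i_t$ has mean zero and finite covariance $\Sigma^i_t$. For $p=(i,t)$ write $x_p=x^i_t$ and $w_p=w^i_t$, both zero if $t<0$. A \emph{policy} is a family of measurable maps
\[
u^i_t=\gamma^i_t(\Info^i_t),\qquad \Info^i_t=\{(p,\theta_p,x_p):p\in C(i,t)\}.
\]
Find a policy that minimizes
\begin{equation}\label{eq:cost}
\ee\Biggl(\sum_{t=0}^{T-1}\bmat{x_t\\u_t}^\tp\bmat{Q_t&S_t\\S_t^\tp&R_t}\bmat{x_t\\u_t}+x_T^\tp Q_fx_T\Biggr),
\end{equation}
where the stage cost matrices and $Q_f$ are positive semidefinite and $R_t>0$.
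\end{prob}

The network, the matrices and the distributions are known at design time. Links with the same receiver may be dependent, and the distributions may vary with time. Outcomes of probability zero are discarded.

A \emph{realization of order $m$} of a policy is a recursion
\[
\xi_{-1}=0,\qquad \xi_t=f_t(\xi_{t-1},w_t;\theta_{0:t})\in\mathbb R^m,\qquad u_t=g_t(\xi_t;\theta_{0:t})
\]
that reproduces the inputs almost surely, with $f_t$ and $g_t$ continuous for each fixed $\theta_{0:t}$. Free access to $\theta_{0:t}$ makes our lower bound stronger. The controller that we construct uses only a fixed number of recent outcomes.

\begin{condC}
For every lossy link $a\to b$ and every node $j\preceq a$, either $j\preceq b$ or $b\preceq j$.
\end{condC}

Reliable links have this property automatically. Acknowledging to the sender alone does not ensure it. For instance, a lossy link $2\to3$ with reliable links $3\to2$ and $1\to2$ violates Condition~C at $j=1$.

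\paragraph{Averaging.}
Consider a random set $P=W\cup C(Z)$, where $W$ and $Z$ are fixed sets of points. A cone is found by moving backward in time and reading outcomes only at points already found. Therefore:
\begin{enumerate}
\item[(S)] Changing outcomes outside $C(Z)$ does not change $C(Z)$. Moreover, the part of $C(Z)$ at times $\ge\sigma$ is determined by the outcomes on that part.
\end{enumerate}
Let $E_P$ denote conditional expectation given $\{(p,\theta_p,w_p):p\in P\}$. By (S) and independence, $E_Pf$ is computed by holding the variables on $P$ fixed and averaging $f$ over all the others. We abbreviate $E^i_t=E_{C(i,t)}$.

\section{Main results}\label{sec:main}

The controller is built from labels, tables and two families of matrices, none of which depends on the plant or cost matrices. Put
\[
d=1+\max_e\delta_e+\max_{j\preceq i}D^{ij},\qquad h=nd,\qquad \rho(k)=|\{j:j\preceq k\}|,
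\]
and let $W_t$ be the set of all points with time at least $t-h$.

\paragraph{Labels.}
A set $L\subseteq\V$ is \emph{ancestral} if $j\preceq k\in L$ implies $j\in L$. The letters $L$ and $M$ always denote ancestral sets. Define
\[
\Lambda^L_t=\{(k,\,t-d\rho(k)):k\in L\},\qquad C^L_t=C(\Lambda^L_t).
\]
This is the staggered cut: a node that strictly precedes another is cut at least $d$ steps later. The set $\U_t$ of \emph{labels} at time $t$ consists of the nonempty ancestral sets and the points $p=(j,\tau)$ with $\max(0,t-h)\le\tau\le t$. For a point label, put $\Lambda^p_t=\{p\}$. A node will act on the component labeled $r$ only when its cone contains $\Lambda^r_t$.

\paragraph{Tables.}
For $r\in\U_t$, let $\sigma=\tau$ if $r=(j,\tau)$, and let $\sigma=t-h$ if $r$ is a set. Let $\Tab^r_t$ be the space of functions of $\theta_{\sigma:t}$, and let $\Tab^{r+}_t\supseteq\Tab^r_t$ be the space of functions of $\theta_{\sigma:t+1}$. Their elements are called \emph{tables} and may be vector valued. These spaces are finite dimensional, so operators on them are matrices. Adjoints, marked by $*$, refer to $\ip fg=\ee f^\tp g$. Constant matrices act pointwise. An operator on tables also acts on functions of further variables, by holding those variables fixed.

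\paragraph{Information and transition matrices.}
For $f\in\Tab^r_t$, define
\begin{equation}\label{eq:Pi}
\Pi^{r,i}_tf=\ind{\Lambda^r_t\subseteq C(i,t)}\,E^i_tf .
\end{equation}
By (S), this is an orthogonal projection on $\Tab^r_t$. Let $\Pi^r_t$ act on tables of inputs by applying $\Pi^{r,i}_t$ to the $i$th block.

Next define $F^{sr}_t\colon\Tab^r_t\to\Tab^{r+}_t$ for $r\in\U_t$ and $s\in\U_{t+1}$. If $r$ is a point of $W_{t+1}$, then $F^{rr}_t$ is the inclusion and $F^{sr}_t=0$ for $s\ne r$. For every other $r$, let $F^{sr}_t=0$ when $s$ is a point, and define the remaining matrices recursively in $M$ by
\begin{equation}\label{eq:F}
\sum_{\emptyset\ne L\subseteq M}F^{Lr}_tf=\ind{\Lambda^r_t\subseteq C^M_{t+1}}\;E_{W_{t+1}\cup C^M_{t+1}}f .
\end{equation}
The expectation in~\eqref{eq:F} averages only outcomes at time $t-h$.

Let $\iota^i$ map the state space of node $i$ to constant tables with values in $\mathbb R^N$, by padding with zeros.

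\begin{thm}\label{thm:main}
Consider Problem~\ref{prob:main} on a network that satisfies Condition~C. Starting from $X^r_T=Q_f$, define for $r\in\U_t$
\begin{subequations}\label{eq:ric}
\begin{align}
Y^r_t&=\sum_{s\in\U_{t+1}}(F^{sr}_t)^*X^s_{t+1}F^{sr}_t,\\
\Omega^r_t&=\Pi^r_t\bigl(R_t+B_t^\tp Y^r_tB_t\bigr)\Pi^r_t+I-\Pi^r_t,\\
K^r_t&=-(\Omega^r_t)^{-1}\Pi^r_t\bigl(S_t^\tp+B_t^\tp Y^r_tA_t\bigr),\\
X^r_t&=Q_t+A_t^\tp Y^r_tA_t-(K^r_t)^*\Omega^r_tK^r_t .
\end{align}
\end{subequations}
The optimal input is almost surely unique. It is generated by tables $z^r_t\in\Tab^r_t$ with $z^L_0=0$ and
\begin{subequations}\label{eq:ctrl}
\begin{align}
z^{(i,t)}_t&=\iota^iw^i_t,\\
z^s_{t+1}&=\sum_{r\in\U_t}\Bigl[F^{sr}_t(A_t+B_tK^r_t)z^r_t\Bigr]_{\theta_{t-h}}\quad\text{for }s\in\U_{t+1}\cap\U_t,\label{eq:update}\\
u_t&=\sum_{r\in\U_t}(K^r_tz^r_t)(\theta),\qquad x_t=\sum_{r\in\U_t}z^r_t(\theta).\label{eq:out}
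\end{align}
\end{subequations}
Here $[\,\cdot\,]_{\theta_{t-h}}$ substitutes the realized value of $\theta_{t-h}$, and $(\theta)$ evaluates a table at the realized outcomes. The optimal cost is
\begin{equation}\label{eq:optcost}
\sum_{t=0}^T\sum_{i\in\V}\trace\bigl((\iota^i)^*X^{(i,t)}_t\iota^i\,\Sigma^i_t\bigr).
\end{equation}
The order of~\eqref{eq:ctrl} is at most $N\bigl(n(h+1)+2^n\bigr)2^{\ell(h+1)}$, for every $T$.
\end{thm}
\begin{proof}
See Sections~\ref{sec:lin}--\ref{sec:opt}.
\end{proof}

The gains do not depend on the distribution of the disturbances. The second result shows that Condition~C cannot be weakened.

\begin{thm}\label{thm:converse}
Suppose that the network violates Condition~C, and let its lossy links fail independently with constant probabilities $q\in(0,1)^\ell$. There are a time-invariant plant and cost, with scalar subsystems and standard Gaussian disturbances, such that for Lebesgue almost every $q$ and every $T$, each realization of the optimal policy has order at least $(T-d)/2-1$.
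\end{thm}
\begin{proof}
See Section~\ref{sec:pfconverse}.
\end{proof}

Order $NT$ suffices on any network, since one may store all the disturbances (see Lemma~\ref{lem:linear}). The worst-case order is therefore bounded in $T$ under Condition~C, and linear in $T$ otherwise.

Equation~\eqref{eq:ctrl} describes the inputs of all nodes together. To run it at node $i$, call $(p,\theta_p,x_p)$ the \emph{record} of $p$. Let the \emph{lag} $\lambda^i_t$ be the least $\lambda\ge0$ such that $(k,t-\lambda)\in C(i,t)$ for every node $k$ that has a directed path to $i$, through links of either kind.

\begin{thm}\label{thm:local}
In the setting of Theorem~\ref{thm:main}, node $i$ can compute its optimal input while retaining only one copy of the tables $z^r$, a list of $h+1$ outcome vectors, and the records it holds from the last $\lambda^i_t$ time steps. If $a\preceq b$ for every lossy link $a\to b$, then $\lambda^i_t<d$, and packets need only carry records less than $d$ steps old. In that case, local memory and packet size are bounded independently of $T$.
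\end{thm}
\begin{proof}
See Section~\ref{sec:pflocal}.
\end{proof}

\section{Specialization to existing results}\label{sec:special}

\begin{cor}[Fixed sparsity and delays~\cite{ll}]
If no link is lossy, then~\eqref{eq:ric} and~\eqref{eq:ctrl} reduce to the controller of Lamperski and Lessard.
\end{cor}
\begin{proof}
Tables are now vectors, and $\Pi^r_t$ selects the blocks in $s(r)=\{i:\Lambda^r_t\subseteq C(i,t)\}$. The indicator in~\eqref{eq:F} is $\ind{j\in M}$ for $r=(j,t-h)$, and $\ind{L\subseteq M}$ for $r=L$. So $w^j_\tau$ keeps the label $(j,\tau)$ until time $\tau+h$, and has the label $L_j=\{k:k\preceq j\}$ from then on. The sets $s((j,\tau))=\{i:D^{ij}\le t-\tau\}$ and $s(L_j)=\{i:j\preceq i\}$ are the nodes of the information graph of~\cite{ll}. By~\eqref{eq:plant}, $A_t$ and $B_t$ map vectors supported on one of these sets to vectors supported on its successor. Hence the blocks of $X^r_t$ and $K^r_t$ indexed by $s(r)$ obey the recursion of~\cite{ll}. Adding the $z^r_t$ with equal $s(r)$ gives the controller states of that paper.
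\end{proof}

\begin{cor}[Bounded random delays, cf.~\cite{mld}]
Take any directed graph. Suppose that at time $t$ the edge $j\to i$ gives node $i$ what node $j$ knew $\delta^{ij}_t$ steps earlier, where $0\le\delta^{ij}_t\le\bar\delta^{ij}$. Assume that the delays are independent across time and receivers, and that the rest of Problem~\ref{prob:main} holds with $D$ computed from the bounds $\bar\delta^{ij}$. Then~\eqref{eq:ctrl} is optimal, and it can be run without acknowledgments, with local memory and packet size independent of $T$.
\end{cor}
\begin{proof}
Replace the edge by a reliable link of delay $\bar\delta^{ij}$ and one lossy link for each smaller delay. A lossy link delivers at time $t$ when its delay equals $\delta^{ij}_t$. Every lossy link $a\to b$ then has $a\preceq b$, which implies Condition~C. Apply Theorems~\ref{thm:main} and~\ref{thm:local}.
\end{proof}

The star of~\cite{aon} also satisfies Condition~C, since every lossy link ends at the hub and the hub precedes all nodes. This remains true if the downlinks have arbitrary delays. In its own setting, the solution of~\cite{aon} is much smaller than ours, and its packets carry only the current state.

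\section{Limitations}\label{sec:limits}

\paragraph{Size of the recursions.}
For a fixed network, \eqref{eq:ric} takes a number of arithmetic operations linear in $T$ and polynomial in the plant dimensions. The dependence on the network is exponential, and we have not optimized it. A polynomial exact algorithm is unlikely to exist. Given an acyclic graph with two marked nodes $j$ and $b$, make each edge an independent delay-free lossy link, in parallel with a reliable link of delay one. Condition~C then holds. Take $T=1$, scalar states of unit variance, and the cost $(u^b_0-x^j_0)^2+\sum_{i\ne b}(u^i_0)^2$. The optimal cost is the probability that no path from $j$ to $b$ survives, which is \#P-hard to compute~\cite{provan}.

\paragraph{Local memory.}
Condition~C characterizes bounded order of the map from disturbances to inputs. If some lossy link $a\to b$ has $a\not\preceq b$, then the lag can be unbounded, and Theorem~\ref{thm:local} stores records for the length of an outage. We do not claim a fixed bound on local memory or packet size in that case.

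\paragraph{The model.}
We do not treat drops that are correlated in time, noisy measurements, or the infinite horizon. We also exclude physical coupling that outruns the reliable links, since a node could then fail to recover its own disturbance.

\section{Proof of main results}\label{sec:proofs}

Operators on scalar random variables act on random vectors entry by entry. A vector is said to lie in a space if its entries do.

\subsection{Linearity}\label{sec:lin}

The two lemmas of this subsection hold on every network.

\begin{lem}\label{lem:static}
Under any policy, $\Info^i_t$ and $\hat\Info^i_t=\{(p,\theta_p,w_p):p\in C(i,t)\}$ determine each other. A square-integrable input sequence is generated by a policy if and only if $E^i_tu^i_t=u^i_t$ for all $i$ and $t$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

Call such an input sequence \emph{admissible}. Let $\Hs_t$ be the finite-dimensional space of random variables of the form
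\[
\sum_{j\in\V}\sum_{\tau=0}^t g_{j\tau}(\theta_{\tau:t})^\tp w^j_\tau .
\]
The terms of this sum are orthogonal. For $P=W\cup C(Z)$, averaging gives
\begin{equation}\label{eq:avg}
E_P\bigl(g(\theta)^\tp w_p\bigr)=\ind{p\in P}\,(E_Pg)^\tp w_p .
\end{equation}
By (S) and~\eqref{eq:avg}, $E_P$ preserves $\Hs_t$ whenever the times in $Z$ are at most $t$. Also, $E^i_t$ maps $\Hs_T$ into $\Hs_t$.

\begin{lem}\label{lem:linear}
Problem~\ref{prob:main} has an almost surely unique optimal input, and it satisfies $x_t,u_t\in\Hs_t$.
\end{lem}
\begin{proof}
Since $R_t>0$, induction on $t$ shows that a policy of finite cost has square-integrable states and inputs. Let $(\bar x,\bar u)$ be their orthogonal projections onto $\Hs_T$. This pair satisfies~\eqref{eq:plant}, because $w_t\in\Hs_T$. The projection commutes with $E^i_t$, because $E^i_t$ is self-adjoint and preserves $\Hs_T$. So $\bar u$ is admissible, and $\bar x_t,\bar u_t\in\Hs_t$.

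By orthogonality, the cost of $(x,u)$ is the cost of $(\bar x,\bar u)$ plus that of $(x-\bar x,u-\bar u)$. The latter pair obeys~\eqref{eq:plant} with $w=0$. Such a pair has positive cost unless it vanishes, since its state is zero at the first time its input is nonzero. Thus only inputs in $\Hs_T$ can be optimal. The same observation shows that the cost is a strictly convex quadratic on the finite-dimensional space of admissible inputs in $\Hs_T$.
\end{proof}

\subsection{State and input decomposition}

Condition~C is assumed from here through Section~\ref{sec:opt}. It enters only through the next lemma.

\begin{lem}\label{lem:cones}
The following hold for every history of outcomes.
\begin{enumerate}[(i)]
\item $C^L_t\cap C^M_t=C^{L\cap M}_t$.
\item Let $Z=\{(i,t)\}$ or $Z=\Lambda^M_{t+1}$. Let $L(Z)$ be the largest ancestral set $L$ with $\Lambda^L_t\subseteq C(Z)$. Then $C(Z)\setminus W_t=C^{L(Z)}_t\setminus W_t$.
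\end{enumerate}
\end{lem}
\begin{proof}
Write $t_k=t-d\rho(k)$, so that $t-h\le t_k\le t-d$. If $b\preceq k$, then $t_b\ge t_k$. If in addition $k\not\preceq b$, then $t_b\ge t_k+d$. In both parts, the inclusion $\supseteq$ is clear.

(i) Let $p=(j,\tau)$ lie in $C(k,t_k)$ and in $C(k',t_{k'})$, with $k\in L$ and $k'\in M$. Put $\sigma=\max(t_k,t_{k'})$ and $J=\{i:p\in C(i,\sigma)\}$. Every node on a chain of parents from $(i,\sigma)$ to $p$ belongs to $J$. So $J$ can be listed, starting with $j$, in such a way that each later node receives a link from an earlier one.

We claim that each initial segment of this list has an element that precedes all the others. Suppose that $b$ is such an element, and that the next node $i$ receives a link from a node $a$ in the segment. Then $b\preceq a$. By Condition~C, or by transitivity if the link is reliable, $b\preceq i$ or $i\preceq b$. Thus $b$ or $i$ serves for the longer segment, which proves the claim.

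Hence some $b\in J$ satisfies $b\preceq k$ and $b\preceq k'$. Then $b\in L\cap M$ and $t_b\ge\sigma$, so $p\in C(b,t_b)\subseteq C^{L\cap M}_t$.

(ii) Note that $k\in L(Z)$ exactly when $(j,t_j)\in C(Z)$ for all $j\preceq k$. Let $p\in C(Z)\setminus W_t$, and follow a chain of parents from $Z$ to $p$. Call $(k,\tau)$ \emph{early} if $\tau\le t_k$. The point $p$ is early. We show that the nodes of the chain lie in $L(Z)$, up to and including its first early point.

This is true at the start of the chain. Indeed, if $Z=\{(i,t)\}$, then $t_j\le t-D^{ij}$ for all $j\preceq i$. If $Z=\Lambda^M_{t+1}$, then $(j,t_j)$ is a parent of $(j,t_j+1)\in Z$ for all $j\in M$.

A step that stays at the same node needs no argument. So consider a step from $(b,\tau)$ to $(a,\tau-\delta_e)$ along a link $e\colon a\to b$, where $b\in L(Z)$ and $\tau>t_b$. Let $j\preceq a$. If $j\preceq b$, then $(j,t_j)\in C(Z)$ already. Otherwise $e$ is lossy, and Condition~C gives $b\preceq j$. Then
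\[
t_j\le t_b-d<\tau-\delta_e-D^{aj},
\]
so $(j,t_j)\in C(a,\tau-\delta_e)\subseteq C(Z)$. Therefore $a\in L(Z)$.

The first early point $(k,\tau)$ thus has $k\in L(Z)$, and $p\in C(k,\tau)\subseteq C(k,t_k)\subseteq C^{L(Z)}_t$.
\end{proof}

For ancestral sets, including the empty set, define operators on square-integrable random variables by
\begin{equation}\label{eq:Delta}
G^M_t=E_{W_t\cup C^M_t},\qquad \sum_{L\subseteq M}\Delta^L_t=G^M_t .
\end{equation}
For a point label $p=(j,\tau)$, let $\Delta^p_t$ be the orthogonal projection onto the variables $g(\theta_{\tau:T})^\tp w_p$.

\begin{lem}\label{lem:decomp}
The $\Delta^r_t$, $r\in\U_t$, are orthogonal projections with mutually orthogonal ranges. The space $\Hs_t$ is the direct sum of the spaces $\Hs^r_t=\Delta^r_t\Hs_t$. If $r$ is a set, the elements of $\Hs^r_t$ involve no disturbance $w_p$ with $p\in W_t$.
\end{lem}
\begin{proof}
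We drop the index $t$ on $G$ and $\Delta$, and first show that $G^LG^M=G^{L\cap M}$. Let $P$, $P'$ and $P''$ be the random sets that define $G^L$, $G^M$ and $G^{L\cap M}$. Let $f=G^Mf$. By Lemma~\ref{lem:cones}(i), $P'$ is disjoint from $P\setminus P''$ in every history. By (S), changing the variables on $P\setminus P''$ therefore changes neither $P'$ nor $f$.

Compute $G^{L\cap M}f$ in two stages. First redraw the variables outside $P$, which leaves $P$ and $P''$ unchanged. Then redraw those on $P\setminus P''$, which leaves $f$ unchanged. This gives $G^{L\cap M}f=G^Lf$. Hence $G^LG^M=G^{L\cap M}G^M=G^{L\cap M}$, where the last step is the tower property.

So the $G^M$ are commuting orthogonal projections. Also $G^\V=I$, because $C^\V_t$ contains every point outside $W_t$. On a nonzero joint eigenspace, the sets $M$ with $G^M=I$ form a nonempty family that is closed under intersections and supersets. This family is $\{M:M\supseteq L_0\}$ for some $L_0$. By~\eqref{eq:Delta}, $\Delta^L=\ind{L=L_0}I$ on that eigenspace. Thus the $\Delta^L$, including $\Delta^\emptyset$, are orthogonal projections with orthogonal ranges and sum $I$. They preserve $\Hs_t$, because the $G^M$ do.

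Finally, the range of $\Delta^\emptyset=E_{W_t}$ contains the mutually orthogonal ranges of the $\Delta^p$. By~\eqref{eq:avg}, $\Delta^\emptyset$ acts on $\Hs_t$ by keeping exactly the terms with $p\in W_t$. So it equals $\sum_p\Delta^p$ there, and the remaining claims follow.
\end{proof}

\subsection{Update equations}

The operators $E^i_t$ and $\Delta^s_{t+1}$ involve the whole past. On each component, however, they reduce to the matrices~\eqref{eq:Pi} and~\eqref{eq:F}, which act only on recent outcomes.

\begin{lem}\label{lem:reduce}
If $f\in\Hs^r_t$, then $E^i_tf=\Pi^{r,i}_tf$ for $i\in\V$, and $\Delta^s_{t+1}f=F^{sr}_tf$ for $s\in\U_{t+1}$.
\end{lem}
\begin{proof}
Let $(Z,P)$ be either $(\{(i,t)\},\,C(i,t))$ or $(\Lambda^M_{t+1},\,W_{t+1}\cup C^M_{t+1})$. In the second case, assume for now that $r$ is not a point of $W_{t+1}$. Let $\bar E_P$ average only the outcomes on $W_t\setminus P$. We claim that
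\begin{equation}\label{eq:reduce}
E_Pf=\ind{\Lambda^r_t\subseteq C(Z)}\,\bar E_Pf .
\end{equation}
If $r$ is a point, this is~\eqref{eq:avg}.

Let $r=L$. Fix a history, and let $L'$ be its value of $L(Z)$. By Lemma~\ref{lem:cones}(ii), the complement of $P$ is the disjoint union of $W_t\setminus P$ and the complement of $W_t\cup C^{L'}_t$. Changing variables in the first part does not change $C^{L'}_t$, which lies in $P$. So averaging over the second part turns $f$ into $G^{L'}_tf=\ind{L\subseteq L'}f$. Now $L\subseteq L'$ means that $\Lambda^L_t\subseteq C(Z)$. Since $f$ involves no disturbance in $W_t$, the remaining average is $\bar E_P$. This proves~\eqref{eq:reduce}.

The first choice of $(Z,P)$ gives the first assertion. The second gives $G^M_{t+1}f=\sum_{\emptyset\ne L\subseteq M}F^{Lr}_tf$ for all $M$. Taking $M=\emptyset$ shows that $\Delta^\emptyset_{t+1}f=0$, so $\Delta^s_{t+1}f=0$ for points $s$. Comparing with~\eqref{eq:Delta}, by induction on $M$, gives $\Delta^M_{t+1}f=F^{Mr}_tf$.

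If $r$ is a point of $W_{t+1}$, then $f\in\Hs^r_{t+1}$, and the second assertion follows from Lemma~\ref{lem:decomp}.
\end{proof}

We also need to know that the Riccati matrices do not mix components.

\begin{lem}\label{lem:block}
The recursion~\eqref{eq:ric} is well defined, with $X^r_t\ge0$, $\Omega^r_t>0$ and $\Pi^r_tK^r_t=K^r_t$. The operators $\Pi^r_t$ and $K^r_t$ preserve $\Hs^r_t$. The operators $F^{sr}_t$ and $X^s_{t+1}F^{sr}_t$ map $\Hs^r_t$ into the range of $\Delta^r_t$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\subsection{Optimality}\label{sec:opt}

By Lemma~\ref{lem:linear}, it suffices to consider $x_t,u_t\in\Hs_t$. Write $\zeta^r_t=\Delta^r_tx_t$ and $\varphi^r_t=\Delta^r_tu_t$. By Lemma~\ref{lem:reduce}, the vector with blocks $E^i_tu^i_t$ is $\sum_r\Pi^r_t\varphi^r_t$. By Lemma~\ref{lem:block}, its $r$th term lies in $\Hs^r_t$. So $u$ is admissible if and only if
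\begin{equation}\label{eq:adm}
\Pi^r_t\varphi^r_t=\varphi^r_t\qquad\text{for all }t\text{ and }r\in\U_t .
\end{equation}

Define $V_t=\sum_{r\in\U_t}\ip{\zeta^r_t}{X^r_t\zeta^r_t}$, and let $c_t$ be the $t$th term of the outer sum in~\eqref{eq:optcost}. Then $V_0=c_0$ and $V_T=\ee\, x_T^\tp Q_fx_T$. Put $y^r=A_t\zeta^r_t+B_t\varphi^r_t\in\Hs^r_t$, so that $x_{t+1}=\sum_ry^r+w_{t+1}$. Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:zeta}
\zeta^{(i,t+1)}_{t+1}=\iota^iw^i_{t+1},\qquad \zeta^s_{t+1}=\sum_{r\in\U_t}F^{sr}_ty^r\quad\text{for }s\in\U_{t+1}\cap\U_t .
\end{equation}
For $r\ne r'$, Lemmas~\ref{lem:decomp} and~\ref{lem:block} give $\ip{F^{sr}_ty^r}{X^s_{t+1}F^{sr'}_ty^{r'}}=0$. Therefore
\[
V_{t+1}=c_{t+1}+\sum_{r\in\U_t}\ip{y^r}{Y^r_ty^r}.
\]
The expected stage cost also splits over $r$, by orthogonality. Add it to $V_{t+1}-c_{t+1}$. With indices dropped, the contribution of $r$ is
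\begin{multline}\label{eq:square}
\ip{\zeta}{(Q+A^\tp YA)\zeta}+2\ip{\varphi}{(S^\tp+B^\tp YA)\zeta}+\ip{\varphi}{(R+B^\tp YB)\varphi}\\
=\ip{\zeta}{X\zeta}+\ip{\varphi-K\zeta}{\Omega(\varphi-K\zeta)},
\end{multline}
where the equality uses only~\eqref{eq:ric} and $\Pi\varphi=\varphi$. Summing over $r$ and $t$, the cost~\eqref{eq:cost} equals
\begin{equation}\label{eq:total}
\sum_{t=0}^Tc_t+\sum_{t=0}^{T-1}\sum_{r\in\U_t}\ip{\varphi^r_t-K^r_t\zeta^r_t}{\Omega^r_t(\varphi^r_t-K^r_t\zeta^r_t)} .
\end{equation}

Now define inputs successively by $u_t=\sum_rK^r_t\zeta^r_t$. By Lemma~\ref{lem:block}, $u_t\in\Hs_t$, its components are $\varphi^r_t=K^r_t\zeta^r_t$, and~\eqref{eq:adm} holds. This input is admissible, and it makes the nonnegative double sum in~\eqref{eq:total} vanish. Hence it is optimal, with cost~\eqref{eq:optcost}.

Let $z^r_t$ be $\zeta^r_t$ regarded as a function of the arguments of $\Tab^r_t$, with the disturbances and earlier outcomes at their realized values. Then~\eqref{eq:zeta} and the formula for $u_t$ become~\eqref{eq:ctrl}. There are at most $n(h+1)+2^n$ labels, and each table has at most $N2^{\ell(h+1)}$ entries. This proves Theorem~\ref{thm:main}.\qed

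\subsection{Proof of Theorem~\ref{thm:converse}}\label{sec:pfconverse}

Choose a lossy link $e\colon a\to b$ and a node $j\preceq a$ with $j\not\preceq b$ and $b\not\preceq j$. Take $A_t=I$, $B_t=0$, $Q_f=0$, and the stage cost
\[
(u^j_t+u^b_t-x^j_t)^2+u_t^\tp u_t .
\]
Then $x^j_t=\sum_{\tau\le t}w^j_\tau$, and the stages can be optimized separately. The stationarity conditions (cf.~\cite{radner}) are $2u^j_t=E^j_t(x^j_t-u^b_t)$ and $2u^b_t=E^b_t(x^j_t-u^j_t)$. By Lemma~\ref{lem:linear}, the optimal $u^j_t$ and $u^b_t$ are linear in $w$. Let $\alpha_{t\tau}(\theta)$ and $\beta_{t\tau}(\theta)$ be their coefficients of $w^j_\tau$, for $\tau\le t$. By~\eqref{eq:avg},
\begin{equation}\label{eq:ab}
2\alpha_{t\tau}=1-E^j_t\beta_{t\tau},\qquad 2\beta_{t\tau}=\chi\,(1-E^b_t\alpha_{t\tau}),\qquad \chi=\ind{(j,\tau)\in C(b,t)} .
\end{equation}

On functions of $\theta$, the averaging operators $E^j_t$ and $E^b_t$ are stochastic matrices whose entries are polynomials in $q$. Keep all histories, and use these polynomials for every $q\in[0,1]^\ell$. Then~\eqref{eq:ab} is the fixed-point equation of a contraction in the maximum norm. Its solution is therefore unique, and is a rational function of $q$ with no pole on $[0,1]^\ell$.

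We evaluate this solution at $q_e=\kappa\in(0,1)$, with all other failure probabilities equal to one. The equations for histories in which only $e$ ever delivers then form a closed system. In such a history, a path from $b$ to $j$ would use only reliable links after its last visit to $b$. So $C(j,t)$ contains no point of node $b$, and $E^j_t$ is the unconditional expectation. Likewise, a path from $j$ to $b$ must first enter $b$ through $e$. With $\delta=D^{aj}+\delta_e$, it follows that $\chi=1$ exactly when $e$ delivers at some time in $[\tau+\delta,t]$. For $t\ge\tau+\delta$, the closed system is thus solved by $\beta_{t\tau}=\chi(1-\alpha_{t\tau})/2$ and the constant
\begin{equation}\label{eq:cauchy}
\alpha_{t\tau}=\frac{1+\kappa^{t-\tau-\delta+1}}{3+\kappa^{t-\tau-\delta+1}}=1-\frac{2\kappa^\tau}{3\kappa^\tau+\kappa^{t-\delta+1}} .
\end{equation}

Let $m=\lfloor(T-\delta)/2\rfloor$. Since $\delta+1\le d$, we have $m\ge(T-d)/2$, and we may assume $m\ge2$. Let $\theta^\circ$ be the history in which every lossy link always fails. Consider the matrix with entries $\alpha_{t\tau}(\theta^\circ)$, for $0\le\tau<m$ and $m+\delta\le t<2m+\delta$. At the chosen value of $q$, \eqref{eq:cauchy} expresses it as a rank-one matrix minus a Cauchy matrix with rescaled columns. The Cauchy matrix is nonsingular, since each of its two parameter sequences consists of distinct positive numbers. So some minor of size $m-1$ is nonzero there. Being rational in $q$, this minor is nonzero for almost every $q\in(0,1)^\ell$. A countable union of null sets covers the exceptions for all $T$.

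Fix a $q$ outside this union, and any realization of the optimal policy. The history $\theta^\circ$ has positive probability and $w$ has full support. By continuity, the realization gives the optimal input at $\theta^\circ$ for every $w$. Set all disturbances to zero except the $m-1$ that index the columns of the minor. The inputs that index its rows determine these disturbances, and those inputs are functions of $\xi_{m-1}$. Hence $\xi_{m-1}$ is a continuous injective function on $\mathbb R^{m-1}$. By invariance of domain, its dimension is at least $m-1\ge(T-d)/2-1$.\qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:pflocal}

View~\eqref{eq:ctrl} as a map from $(\theta,w)$ to $(x,u)$. It is linear in $w$ and does not depend on the distribution of $w$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:static} with standard Gaussian disturbances. This shows that, for all $(\theta,w)$, the outputs $x^k_\tau$ and $u^k_\tau$ depend only on the variables on $C(k,\tau)$.

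At time $t$, node $i$ runs~\eqref{eq:ctrl} with the true data on $C(i,t)$. Elsewhere it uses $w_p=0$ and fixed default outcomes of positive probability. By (S), this simulation gives the true $x^k_\tau$ and $u^k_\tau$ for every $(k,\tau)\in C(i,t)$, including $u^i_t$. The true disturbances are recovered along the way. For $(k,\tau)\in C(i,t)$, equation~\eqref{eq:plant} gives $w^k_\tau$ from the recorded $x^k_\tau$ and the simulated $x^j_{\tau-1}$ and $u^j_{\tau-1}$ with $D^{kj}\le1$. These are correct because $(j,\tau-1)\in C(i,t)$.

The data used at times up to $t-\lambda^i_t$ will never be revised: each point at those times is either known already or belongs to a node with no path to $i$. So node $i$ may keep the simulated tables and the last $h+1$ outcome vectors as of time $t-\lambda^i_t$, discard the records up to that time, and start its next simulation there.

If $a\preceq b$ for every lossy link, then each $k$ with a path to $i$ satisfies $k\preceq i$. So $\lambda^i_t<d$. Also, each record of $k$ first reaches $i$ at an age of at most $D^{ik}<d$. Omitting older records from packets therefore delays no first arrival.\qed

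\section{Conclusion}

For Problem~\ref{prob:main}, Condition~C decides whether the optimal controller has bounded order for all plants and drop probabilities. Under the condition, the remote past splits into orthogonal components indexed by ancestral sets, and each component has its own Riccati recursion. Without it, a node may have to weigh every past disturbance separately. It remains to find the least possible order under Condition~C, and to determine when each node can work with bounded memory through arbitrarily long outages.

\begin{thebibliography}{99}\small
\bibitem{afshari} M.~Afshari and A.~Mahajan. Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise. arXiv:2004.11856, 2020.
\bibitem{aon} S.~M. Asghari, Y.~Ouyang, and A.~Nayyar. Optimal local and remote controllers with unreliable uplink channels. arXiv:1611.07175, 2016.
\bibitem{halpern} J.~Y. Halpern and Y.~Moses. Knowledge and common knowledge in a distributed environment. \emph{J. ACM}, 37(3):549--587, 1990.
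\bibitem{hochu} Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part~I. \emph{IEEE Trans. Automat. Control}, 17(1):15--22, 1972.
\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19(3):293--325, 1948.
\bibitem{ld} A.~Lamperski and J.~C. Doyle. Dynamic programming solutions for decentralized state-feedback LQG problems with communication delays. In \emph{American Control Conference}, 2012.
\bibitem{ll} A.~Lamperski and L.~Lessard. Optimal decentralized state-feedback control with sparsity and delays. \emph{Automatica}, 58:143--151, 2015. arXiv:1306.0036.
\bibitem{lamport} L.~Lamport. Time, clocks, and the ordering of events in a distributed system. \emph{Commun. ACM}, 21(7):558--565, 1978.
\bibitem{lessardlall} L.~Lessard and S.~Lall. Optimal control of two-player systems with output feedback. \emph{IEEE Trans. Automat. Control}, 60(8), 2015.
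\bibitem{md} N.~Matni and J.~C. Doyle. Optimal distributed LQG state feedback with varying communication delay. In \emph{IEEE Conference on Decision and Control}, pages 5890--5896, 2013.
\bibitem{mld} N.~Matni, A.~Lamperski, and J.~C. Doyle. Optimal two player LQR state feedback with varying delay. In \emph{19th IFAC World Congress}, pages 2854--2859, 2014. arXiv:1403.7790.
\bibitem{nayyarlessard} A.~Nayyar and L.~Lessard. Optimal control for LQG systems on graphs, Part~I: Structural results. arXiv:1408.2551, 2014.
\bibitem{nmt} A.~Nayyar, A.~Mahajan, and D.~Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. \emph{IEEE Trans. Automat. Control}, 58(7):1644--1658, 2013.
\bibitem{oan} Y.~Ouyang, S.~M. Asghari, and A.~Nayyar. Optimal infinite horizon decentralized networked controllers with unreliable communication. arXiv:1806.06497, 2018.
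\bibitem{provan} J.~S. Provan. The complexity of reliability computations in planar and acyclic graphs. \emph{SIAM J. Comput.}, 15(3):694--702, 1986.
\bibitem{radner} R.~Radner. Team decision problems. \emph{Ann. Math. Statist.}, 33(3):857--881, 1962.
\bibitem{shahmobius} P.~Shah and P.~A. Parrilo. An optimal controller architecture for poset-causal systems. In \emph{IEEE Conference on Decision and Control}, 2011.
\bibitem{shah} P.~Shah and P.~A. Parrilo. $\mathcal H_2$-optimal decentralized control over posets: A state-space solution for state-feedback. \emph{IEEE Trans. Automat. Control}, 58(12):3084--3096, 2013.
\bibitem{swigart} J.~Swigart and S.~Lall. Optimal controller synthesis for decentralized systems over graphs via spectral factorization. \emph{IEEE Trans. Automat. Control}, 59(9):2311--2323, 2014.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

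We use induction on $t$. At $t=0$, the two sets coincide. Let $(k,\tau)\in C(i,t)$ with $\tau\ge1$. By~\eqref{eq:plant}, $x^k_\tau-w^k_\tau$ is a function of the sets $\Info^j_{\tau-1}$ with $D^{kj}\le1$. By induction, it is also a function of the corresponding sets $\hat\Info^j_{\tau-1}$. For these $j$, the cone $C(j,\tau-1)$ lies in $C(i,t)$ and can be identified from the outcomes there. So $x^k_\tau-w^k_\tau$ can be computed from either $\Info^i_t$ or $\hat\Info^i_t$, and each of these sets determines the other.

This argument uses only the policies before time $t$. Inputs that are functions of the $\hat\Info^i_t$ can therefore be rewritten as functions of the $\Info^i_t$, one time step after another, and conversely. Finally, $u^i_t$ is almost surely a function of $\hat\Info^i_t$ exactly when $E^i_tu^i_t=u^i_t$.\qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

If all $X^s_{t+1}\ge0$, then $Y^r_t\ge0$ and $\Omega^r_t>0$. Since $\Omega^r_t$ commutes with $\Pi^r_t$, we have $\Pi^r_tK^r_t=K^r_t$. Apply the algebraic identity~\eqref{eq:square} to a table $\zeta$ and $\varphi=K^r_t\zeta$. Its left side is nonnegative, so $X^r_t\ge0$. The first claim follows by backward induction.

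For a point label $r=(j,\tau)$, the other claims are immediate. Each operator in question changes only the coefficient of $w_r$, and returns a function of $\theta_{\tau:t}$ or $\theta_{\tau:t+1}$, as required.

Now let $r=L$. Call two arguments $\eta,\eta'$ of tables in $\Tab^L_t$ or $\Tab^{L+}_t$ \emph{equivalent} if they agree on $C^L_t\cap W_t$. By (S), this set may be computed from either argument, and the relation is an equivalence relation. Call a matrix \emph{$(t,L)$-block diagonal} if its entries between inequivalent arguments vanish. This property is preserved by sums, products, adjoints and inverses.

Such a matrix commutes with $G^M_t$ for $M\subseteq L$. Indeed, for a fixed argument $\eta$, the operator $G^M_t$ acts on the variables outside $W_t$. By (S), this action depends on $\eta$ only through its values on $C^M_t\cap W_t\subseteq C^L_t\cap W_t$. It is therefore the same for equivalent arguments. By~\eqref{eq:Delta}, the matrix also commutes with $\Delta^L_t$. If the matrix acts on $\Tab^L_t$, it maps $\Hs^L_t$ into $\Hs_t$, since every disturbance involved has time less than $t-h$. It then preserves $\Hs^L_t$.

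It remains to show that $\Pi^L_t$, $F^{ML}_t$, $X^M_{t+1}F^{ML}_t$, $K^L_t$ and $X^L_t$ are $(t,L)$-block diagonal. We use backward induction, starting from the pointwise operator $X^L_T=Q_f$.

A nonzero entry of $\Pi^{L,i}_t$ joins two arguments that agree on $C(i,t)$ and satisfy $\Lambda^L_t\subseteq C(i,t)$. Then $C^L_t\subseteq C(i,t)$, so the arguments are equivalent. The same reasoning applies to the right side of~\eqref{eq:F}, and hence to each $F^{ML}_t$.

Let $\chi^M$ denote multiplication by $\ind{\Lambda^L_t\subseteq C^M_{t+1}}$. Since $\chi^M\chi^{M'}=\chi^{M'}$ for $M'\subseteq M$, equation~\eqref{eq:F} gives $F^{ML}_t=\chi^MF^{ML}_t$. Consider a nonzero entry $(\eta,\eta')$ of $X^M_{t+1}\chi^M$ on $\Tab^{L+}_t$. The two arguments agree at time $t-h$, which $X^M_{t+1}$ holds fixed. By induction, they agree on $C^M_{t+1}\cap W_{t+1}$. Moreover $C^L_t\subseteq C^M_{t+1}$ for $\eta'$, because of the factor $\chi^M$. So $\eta$ and $\eta'$ are equivalent, and $X^M_{t+1}F^{ML}_t=(X^M_{t+1}\chi^M)F^{ML}_t$ is $(t,L)$-block diagonal. By~\eqref{eq:ric}, so are $Y^L_t$, $\Omega^L_t$, $K^L_t$ and $X^L_t$.\qed

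\end{document}
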